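# Geodesic distances of first-order shape metrics on surfaces with boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian shape analysis compares two surfaces through the infimal length of a deformation between them. Registration algorithms usually replace this geodesic distance by an $L^2$-distance between transforms of the surfaces. In this paper, we determine the geodesic distance of every first-order reparametrization-invariant metric on immersed surfaces with non-empty boundary. For the square root normal field and the Q-transform, the $L^2$-distance turns out to be exact. On shape space, the geodesic distance is the value of a convex transport problem between varifolds. In particular, the Sobolev $H^1$-metric induces the Wasserstein–Fisher–Rao distance, and its metric completion is the space of all finite measures on $\mathbb R^3\times S^2$.

## 1 Introduction

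A reparametrization-invariant Riemannian metric on a space of immersions yields a distance between unparametrized shapes. Computing it requires two minimizations, one over paths of immersions and one over diffeomorphisms of the domain. For open curves, the square root velocity transform solves the first problem in closed form. For surfaces, the square root normal field (SRNF) and the Q-transform are used in its place, although a straight line between two transformed surfaces need not consist of transformed surfaces.

Celledoni, Glöckner, Riseth and Schmeding [8] minimize the resulting $L^2$-loss over residual networks of diffeomorphisms of the unit square. They identify the loss with a squared geodesic distance under the hypothesis that both surfaces lie in a convex subset of the image of the transform. This leaves open what the optimization computes in general.

Here we show that no such hypothesis is needed when the domain has a boundary, and that the reason has nothing to do with the particular transform. For every first-order metric, the geodesic distance between parametrized surfaces is the $L^2$-norm of a finite-dimensional distance between their 1-jets (Theorem 4.1). The minimization over diffeomorphisms can then be carried out as well (Theorem 5.1). For the Sobolev metric $\int(|h|^2+|\nabla h|^2)\,\mathrm{vol}_f$ and regularly homotopic immersions $f_0,f_1$, the result reads
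$$\operatorname{dist}_{\mathcal S}([f_0],[f_1])=\sqrt2\;\mathrm{WFR}(\mu_{f_0},\mu_{f_1}).$$
Here $\mu_f$ is the distribution of position and unit normal under the area measure of $f$. The Wasserstein–Fisher–Rao distance is taken over $\mathbb R^3\times S^2$, with the product distance divided by $\sqrt 2$.

The proof cuts a surface into small discs joined by ribbons of negligible area, so that the discs can move independently. The main point is that the cutting can be done by an arbitrarily short path of immersions.

### 1.1 Related work

For open curves, the geodesic distance of elastic metrics is known explicitly [21, 3]. For surfaces, the known results are qualitative. The $L^2$-metric has vanishing distance [19], Sobolev metrics of order at least one separate embedded shapes [4], and certain curvature-weighted metrics of order at least three are complete [6].

The Q-transform for surfaces was introduced in [17], and the SRNF and the elastic metrics in [14]. Su et al. [22] study a four-parameter elastic family and compute its geodesics numerically. They point out that the image of the SRNF is not convex, and that exact one-forms are not totally geodesic among full-rank one-forms. A pointwise distance formula is available when exactness is dropped [7], but for immersions it gives only a lower bound.

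The closest results are those of Bauer, Hartman and Klassen [5, 11]. They identify the $L^2$-distance of SRNFs, minimized over reparametrizations, with the Wasserstein–Fisher–Rao distance [10, 18] between area measures on $S^2$. Their theorems involve no paths of surfaces, and [11] describes the SRNF distance as a first-order approximation of the geodesic distance. Section 5 builds on their idea of realizing a transport plan by a reparametrization. We must also prescribe the derivative of the reparametrization on a large set, in the spirit of [1]. Varifolds entered shape analysis as data attachment terms [9].

Two further ideas are borrowed. The use of functions of small capacity to move points cheaply comes from the study of diffeomorphism groups [2, 15]. The ribbons are supplied by the immersion theory of Smale and Hirsch [20, 12].

### 1.2 Structure of the article

Section 2 defines the metrics and derives lower bounds for their distances. Section 3 contains the cutting construction. Sections 4 and 5 prove that the lower bounds are sharp, for parametrized and unparametrized surfaces respectively. Section 6 treats completions, shortest paths and residual networks. Section 7 shows that the boundary is needed. A discretization lemma is proved in Appendix A.

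## 2 Background and definition of the distances

### 2.1 Shape space and shape metrics

**Surfaces and their jets.** Let $\Omega$ be a compact, connected, oriented smooth surface with $\partial\Omega\neq\emptyset$. Corners are allowed, and the main example is $[0,1]^2$. Such a surface admits an orientation-preserving immersion into $\mathbb R^2$. We fix one and use it for local coordinates $x$, derivatives $D$ and the measure $dx$. We write $|U|$ for the measure of a set $U$.

Let $V$ be the set of real $3\times2$ matrices of rank two. For $A=(A_1,A_2)\in V$, put
$$r(A)=|A_1\times A_2|^{1/2},\qquad n(A)=\frac{A_1\times A_2}{|A_1\times A_2|},\qquad A^+=(A^TA)^{-1}A^T .$$
We use the spaces
$$J=\mathbb R^3\times V,\qquad X=\mathbb R^3\times S^2,\qquad Y=X\times(0,\infty).$$
The map $\mathrm{pr}\colon J\to Y$, $(p,A)\mapsto(p,n(A),r(A))$, is a principal bundle for the action $(p,A)\mapsto(p,AL)$ of $\mathrm{SL}_2(\mathbb R)$. Since $J$ is homotopy equivalent to $\mathrm{SO}(3)$, we have $\pi_1(J)=\mathbb Z/2$. A loop $(p,AL_t)$ is non-contractible whenever $L_t$ generates $\pi_1(\mathrm{GL}_2^+(\mathbb R))$.

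The pre-shape space is $\mathcal P=\mathrm{Imm}(\Omega,\mathbb R^3)$, and the shape space is $\mathcal S=\mathcal P/\mathrm{Diff}^+(\Omega)$. For $f\in\mathcal P$, write
$$jf=(f,Df),\qquad y_f=(z_f,r_f)=\mathrm{pr}\circ jf,\qquad \mathrm{vol}_f=r_f^2\,dx,$$
where $z_f=(f,n_f)$. The oriented varifold of $f$ is the measure $\mu_f=(z_f)_*\mathrm{vol}_f$ on $X$. It depends only on $[f]\in\mathcal S$.

**First-order metrics.** Let $(\Gamma_z)_{z\in X}$ be any continuous family of positive semidefinite quadratic forms on $\mathbb R^3\times\mathbb R^{3\times3}$. Define a quadratic form on the tangent spaces of $J$ by
$$\gamma_{(p,A)}(\dot p,\dot A)=r(A)^2\,\Gamma_{(p,n(A))}(\dot p,\dot AA^+).$$
The associated *first-order metric* on $\mathcal P$ is
$$G_f(h,h)=\int_\Omega\gamma_{jf}(jh)\,dx=\int_\Omega\Gamma_{z_f}(h,Dh\,Df^+)\,\mathrm{vol}_f .$$
For $L\in\mathrm{GL}_2^+(\mathbb R)$ we have $(AL)^+=L^{-1}A^+$, and hence
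$$\gamma_{(p,AL)}(\dot p,\dot AL)=\det L\cdot\gamma_{(p,A)}(\dot p,\dot A).\tag{2.1}$$
Thus, for every orientation-preserving embedding $\psi\colon\Omega\to\Omega$, surjective or not,
$$G_{f\circ\psi}(h\circ\psi,h\circ\psi)=\int_{\psi(\Omega)}\gamma_{jf}(jh)\,dx.\tag{2.2}$$

Paths are piecewise smooth in time, and paths in $\mathcal P$ are called *regular homotopies*. We write $\ell$ for length with respect to $\gamma$ or $G$. The geodesic distance $\operatorname{dist}_{\mathcal P}(f_0,f_1)$ is the infimum of the lengths of regular homotopies from $f_0$ to $f_1$. It is infinite if there are none, which does not happen on the square. Finally,
$$\operatorname{dist}_{\mathcal S}([f_0],[f_1])=\inf_{\varphi\in\mathrm{Diff}^+(\Omega)}\operatorname{dist}_{\mathcal P}(f_0,f_1\circ\varphi).$$

**Elastic and Sobolev metrics.** Put $B=\dot AA^+$ and $\Pi=AA^+=I-nn^T$. Then $\dot r/r=\frac12\operatorname{tr}B$ and $\dot n=-B^Tn$. Decompose
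$$\Pi B=B_{\rm sh}+\tfrac12(\operatorname{tr}B)\Pi+B_{\rm rot},$$
with $B_{\rm sh}$ symmetric and trace-free and $B_{\rm rot}$ skew. For constants $b>0$ and $\lambda,a,c,\omega\ge0$, the *elastic metrics* are given by
$$\gamma=b\,\dot r^2+r^2\big(\lambda|\dot p|^2+c|\dot n|^2+a|B_{\rm sh}|^2+\omega|B_{\rm rot}|^2\big).\tag{2.3}$$
For $\lambda=0$ this is the family of [22], up to normalization. The Sobolev $H^1$-metric has $b=2$ and $\lambda=a=c=\omega=1$.

**The SRNF and the Q-transform.** The SRNF is $\mathcal N(f)=r_fn_f$, and the Q-transform is $Q(f)=r_ff$. Pulling back the $L^2$-metric by either gives a first-order metric. For $\mathcal N$ it is (2.3) with $b=c=1$ and $\lambda=a=\omega=0$. For $Q$ it is given by $\Gamma_{(p,n)}(\dot p,B)=|\dot p+\frac12(\operatorname{tr}B)p|^2$.

### 2.2 The pointwise problem

Let $H$ be a regular homotopy from $f_0$ to $f_1$. For $x\in\Omega$, define
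$$\rho_H(x)=\inf\{\ell(\sigma):\ \sigma\text{ is homotopic in }J\text{ to }t\mapsto jH_t(x)\text{ with fixed endpoints}\}.$$
Appending short paths at both ends shows that $\rho_H$ is continuous. Since $\Omega$ is connected, two regular homotopies from $f_0$ to $f_1$ determine the same homotopy class either at every point or at no point. Hence at most two functions $\rho_H$ occur for given $f_0,f_1$.

For $y_0,y_1\in Y$, let $\delta(y_0,y_1)$ be the infimum of the lengths of paths from $\mathrm{pr}^{-1}(y_0)$ to $\mathrm{pr}^{-1}(y_1)$. By (2.1), the initial point in its fibre may be prescribed. It follows that $\delta$ is a continuous pseudometric. It is homogeneous of degree one in the radii $(r_0,r_1)$, again by (2.1).

**Lemma 2.1.** *For each compact $K\subset\mathbb R^3$ there is a constant $C_K$ with the following property. In every homotopy class of paths from $(p_0,A_0)$ to $(p_1,A_1)$ with $p_0,p_1\in K$, the infimum of the lengths is at most $C_K(r(A_0)+r(A_1))$.*

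*Proof.* Let $(p_t,A_t)$ represent the class, and let $0<s<1$. Scale $A_0$ down to $sA_0$, follow $(p_t,sA_t)$, and scale $sA_1$ up to $A_1$. This path lies in the same class. The length of its middle part tends to zero with $s$. The path $u\mapsto(p,uA)$ has constant speed $r(A)\,\Gamma_{(p,n(A))}(0,\Pi)^{1/2}$, which bounds the other two parts. ∎

Consequently, $\delta$ extends continuously to $\overline Y=X\times[0,\infty)$, and it vanishes when both radii are zero.

**Lemma 2.2.**

(a) *For the elastic metrics (2.3),*
$$\delta(y_0,y_1)^2=b\,\big(r_0^2+r_1^2-2r_0r_1\cos\min\{\theta(z_0,z_1),\pi\}\big),\tag{2.4}$$
*where $\theta(z_0,z_1)^2=\big(\lambda|p_0-p_1|^2+c\,d_{S^2}(n_0,n_1)^2\big)/b$.*

(b) *For the pullback metric of $\mathcal T\in\{\mathcal N,Q\}$ and every regular homotopy $H$ from $f_0$ to $f_1$,*
$$\rho_H=\delta(y_{f_0},y_{f_1})=|\mathcal T(f_0)-\mathcal T(f_1)|.$$

*Proof.* (a) The form (2.3) dominates the cone metric $b\dot r^2+r^2(\lambda|\dot p|^2+c|\dot n|^2)$ on $Y$, whose length distance is given by (2.4). Conversely, a path $(p,n,r)$ in $Y$ can be lifted by solving
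$$\dot A=\big(\tfrac{\dot r}{r}I-n\dot n^T\big)A.$$
This equation preserves $n^TA=0$ and gives $\Pi B=\frac{\dot r}r\Pi$. So the solution is a lift with $B_{\rm sh}=B_{\rm rot}=0$, and the two lengths agree.

(b) Paths in a fibre of $\mathrm{pr}$ have length zero. The fibres are connected and contain loops that are non-contractible in $J$, so $\rho_H=\delta(y_{f_0},y_{f_1})$. The map $Y\to\mathbb R^3\setminus\{0\}$ given by $rn$ and the map $Y\to\mathbb R^3$ given by $rp$ are product projections with connected fibres. The length distance on either target is the Euclidean distance. ∎

### 2.3 The transport problem

Let $\mathcal M(X)$ denote the finite non-negative Borel measures on $X$. A *plan* between $\mu_0,\mu_1\in\mathcal M(X)$ is a finite measure $\nu$ on $\overline Y\times\overline Y$ with $(z_i)_*(r_i^2\nu)=\mu_i$ for $i=0,1$. Define
$$W(\mu_0,\mu_1)^2=\inf_\nu\int\delta(y_0,y_1)^2\,d\nu .\tag{2.5}$$
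This is a linear minimization over a convex set.

For the cost (2.4) with $\lambda,c>0$, formula (2.5) says that $W=\sqrt b\,\mathrm{WFR}$, where $\mathrm{WFR}$ is the Wasserstein–Fisher–Rao, or Hellinger–Kantorovich, distance over $(X,\theta)$. Over a complete separable metric space, $\mathrm{WFR}$ is a complete metric which metrizes weak convergence of finite measures [18, Section 7].

Every regular homotopy $H$ from $f_0$ to $f_1$ satisfies
$$W(\mu_{f_0},\mu_{f_1})\le\|\delta(y_{f_0},y_{f_1})\|_{L^2}\le\|\rho_H\|_{L^2}\le\ell(H).\tag{2.6}$$
The first inequality holds because $(y_{f_0},y_{f_1})_*dx$ is a plan. The second holds pointwise, and the third follows from Minkowski's integral inequality.

## 3 Eroding the domain

Let $U\subseteq\Omega$ be relatively open. An *erosion supported in $U$* is a path of embeddings $\psi_t\colon\Omega\to\Omega$, $0\le t\le1$, with $\psi_0=\mathrm{id}$ and with all $\psi_t$ equal to the identity outside one compact subset of $U$. The embeddings may move the boundary into the interior. By injectivity, $\psi_t(U)\subseteq U$. The *cost* of the erosion is
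$$\operatorname{cost}(\psi)=\int_0^1\|v_t\|_{H^1(\psi_t(\Omega))}\,dt,\qquad v_t=\partial_t\psi_t\circ\psi_t^{-1}.$$
It does not depend on the parametrization of time.

The image $\psi_1(\Omega)$ is again a surface of the kind considered here, with the same coordinates. If $\psi'$ is an erosion of $\psi_1(\Omega)$ or of $\Omega$, then $\psi'_t\circ\psi_1$ continues $\psi$ at an additional cost of at most $\operatorname{cost}(\psi')$.

For $f\in\mathcal P$, the path $f\circ\psi_t$ has velocity $(Df\,v_t)\circ\psi_t$. By (2.2),
$$\operatorname{dist}_{\mathcal P}(f,f\circ\psi_1)\le C_f\operatorname{cost}(\psi),\tag{3.1}$$
where $C_f$ depends only on $f$ and $\Gamma$.

### 3.1 Removing points

**Lemma 3.1.** *Let $U\subseteq\Omega$ be relatively open and connected, with $U\cap\partial\Omega\ne\emptyset$. Let $x_1,\dots,x_N\in U\setminus\partial\Omega$ be distinct. There are erosions supported in $U$, of arbitrarily small cost, such that $\psi_1(\Omega)$ contains none of the $x_k$.*

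*Proof.* First let $N=1$. Choose an embedded arc in $U$ which starts transversally at a smooth boundary point, then stays in the interior, and passes through $x_1$. A thin neighbourhood of the arc in $U$ has coordinates $(s,u)\in[0,3)\times(-1,1)$ in which the boundary is $\{s=0\}$ and $x_1=(1,0)$.

There are smooth functions $\chi\colon\mathbb R^2\to[0,1]$, supported in the disc of radius $1/2$, with $\chi(0)=1$ and arbitrarily small $H^1$-norm. For example, mollify
$$x\mapsto\min\Big\{1,\frac1m\log_+\frac1{4|x|}\Big\},$$
whose squared $H^1$-norm is $O(1/m)$. Consider the vector field
$$v_t(s,u)=\chi(s-t,u)\,\partial_s,\qquad0\le t\le2,$$
extended by zero to $\Omega$. It never points outwards, so its forward flow is an erosion. Its support lies in a fixed compact part of the chart. The cost is therefore at most $C\|\chi\|_{H^1}$, with $C$ depending only on the chart.

The flow preserves each line $\{u=\text{const}\}$ and the order of the points on it. Since $\chi(0)=1$, the curve $t\mapsto(t,0)$ is a trajectory. At time $2$, the image of $\Omega$ thus meets $\{u=0\}$ only where $s\ge2$. In particular, it misses $x_1$.

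For general $N$, first remove $x_1$ by an erosion supported in the connected set $U\setminus\{x_2,\dots,x_N\}$. The other points remain interior points of $\psi_1(U)$. Continue by induction with the pair $(\psi_1(\Omega),\psi_1(U))$. ∎

### 3.2 Removing open sets

In the next statement it is essential that the bound on the cost depends neither on $\eta$ nor on the geometry of $U$.

**Proposition 3.2.** *There is an absolute constant $C_0$ with the following property. For every $U$ as in Lemma 3.1 and every $\eta>0$, there is an erosion supported in $U$ with*
$$|\psi_1(U)|<\eta\qquad\text{and}\qquad\operatorname{cost}(\psi)\le C_0\,|U|^{1/2}.$$

*Proof.* We first remove a fixed fraction of $U$. By Vitali's covering theorem, there are finitely many disjoint closed coordinate discs $\overline B(x_k,R_k)\subset U\setminus\partial\Omega$, with $R_k\le1$, whose total area is at least $|U|/2$. Remove their centres by Lemma 3.1, at a cost of at most $|U|^{1/2}$. The resulting image of $\Omega$ is compact. Hence it misses all the discs $B(x_k,\tau R_k)$ for some $\tau\in(0,1/2)$.

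We now enlarge these holes simultaneously. Fix once and for all a field $w\in C_c^\infty(B(0,2),\mathbb R^2)$ with $w(x)=x$ for $|x|\le1$. For $\tau\le s\le1/2$, put
$$v_s(x)=R_k\,w\Big(\frac{x-x_k}{sR_k}\Big)\quad\text{on }B(x_k,R_k),$$
and $v_s=0$ elsewhere. The flow of $v_s$ consists of diffeomorphisms of $\Omega$ supported in $U$. On $B(x_k,sR_k)$ we have $v_s(x)=(x-x_k)/s$, so the flow carries $B(x_k,\tau R_k)$ onto $B(x_k,R_k/2)$. A change of variables gives
$$\|v_s\|_{H^1}^2=\sum_k\big(R_k^2\|Dw\|_{L^2}^2+s^2R_k^4\|w\|_{L^2}^2\big)\le\|w\|_{H^1}^2\,|U|,$$
uniformly in $s$.

Together, the two stages form an erosion supported in $U$ whose final image misses every $B(x_k,R_k/2)$. It satisfies
$$|\psi_1(U)|\le\tfrac78|U|,\qquad\operatorname{cost}(\psi)\le C_1|U|^{1/2},\qquad C_1=1+\|w\|_{H^1}.$$

The set $\psi_1(U)$ is open and connected in $\psi_1(\Omega)$ and meets its boundary, so the construction can be repeated. After $m$ repetitions, the image of $U$ has measure at most $(7/8)^m|U|$. The total cost is at most $C_1|U|^{1/2}\sum_{i\ge0}(7/8)^{i/2}$. ∎

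## 4 The distance between parametrized surfaces

The jets of a path of immersions are coupled, because the second component of $jH_t$ is the derivative of the first. The following theorem says that this coupling does not affect the distance, apart from one global choice of homotopy class.

**Theorem 4.1.** *For every first-order metric and all regularly homotopic $f_0,f_1\in\mathcal P$,*
$$\operatorname{dist}_{\mathcal P}(f_0,f_1)=\min_H\Big(\int_\Omega\rho_H(x)^2\,dx\Big)^{1/2}.$$
*The minimum is over the regular homotopies from $f_0$ to $f_1$ and involves at most two numbers.*

Lemma 2.2(b) immediately gives:

**Corollary 4.2.** *For the pullback metric of $\mathcal T\in\{\mathcal N,Q\}$ and all regularly homotopic $f_0,f_1\in\mathcal P$,*
$$\operatorname{dist}_{\mathcal P}(f_0,f_1)=\|\mathcal T(f_0)-\mathcal T(f_1)\|_{L^2}.$$

For the proof we need two facts about immersions. Let $\Delta$ be a union of finitely many disjoint closed coordinate discs in the interior of $\Omega$, with centres $x_1,\dots,x_N$.

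**(F1)** (Smale–Hirsch covering homotopy theorem [20, 12].) If $\Omega'$ is a compact surface containing $\Delta$ in its interior, the restriction map $\mathrm{Imm}(\Omega',\mathbb R^3)\to\mathrm{Imm}(\Delta,\mathbb R^3)$ is a Serre fibration.

**(F2)** The map $\mathrm{Imm}(\Delta,\mathbb R^3)\to J^N$, $f\mapsto(jf(x_k))_k$, is a homotopy equivalence. Indeed, rescaling about the centres deforms every immersion of $\Delta$ to its affine Taylor polynomials.

**Lemma 4.3.**

(a) *Every immersion of $\Delta$ extends to an immersion of $\Omega$ in any prescribed regular homotopy class.*

(b) *Let $H$ be a regular homotopy from $f_0$ to $f_1$. Let $F'$ be a regular homotopy from $f_0$ to $f_1$ defined only near $\Delta$. Suppose that $t\mapsto jF'_t(x_k)$ and $t\mapsto jH_t(x_k)$ are homotopic with fixed endpoints for each $k$. Then some regular homotopy $F$ from $f_0$ to $f_1$ on $\Omega$ agrees with $F'$ on $\Delta$.*

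*Proof.* Extending the given data to a slightly larger surface, we may assume that there are no corners. Part (a) follows from (F1), since $\mathrm{Imm}(\Delta,\mathbb R^3)$ is path-connected by (F2).

In (b), fact (F2) shows that the paths $H|_\Delta$ and $F'|_\Delta$ are homotopic with fixed endpoints. Lifting this homotopy by (F1) gives a continuous path $F$ with the required properties. To make it piecewise smooth, use a cut-off function to choose a piecewise smooth path $\tilde F$ in $C^\infty(\Omega,\mathbb R^3)$ from $f_0$ to $f_1$ which equals $F'$ on $\Delta$. Then replace $F-\tilde F$ by a sufficiently fine piecewise linear interpolation in $t$. ∎

*Proof of Theorem 4.1.* The inequality "$\ge$" is contained in (2.6). For the converse, fix $H$ and $\varepsilon>0$. For a regular homotopy $F$, possibly defined only locally, write
$$e_F(x)=\int_0^1\gamma_{jF_t(x)}\big(\partial_tjF_t(x)\big)\,dt .$$

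*Step 1: local paths.* Let $\xi$ be an interior point of $\Omega$. Choose a smooth path $(p_t,A_t)$ in the homotopy class of $t\mapsto jH_t(\xi)$ with energy less than $\rho_H(\xi)^2+\varepsilon$. This is possible by parametrizing an almost minimizing path with almost constant speed. For $x$ near $\xi$, put
$$g_i(x)=f_i(x)-f_i(\xi)-Df_i(\xi)(x-\xi),\qquad i=0,1,$$
and
$$F^\xi_t(x)=p_t+A_t(x-\xi)+(1-t)g_0(x)+t\,g_1(x).$$
Then $F_0^\xi=f_0$, $F_1^\xi=f_1$ and $jF^\xi_t(\xi)=(p_t,A_t)$. By continuity, $\xi$ has an open neighbourhood $O_\xi$ on which $F^\xi$ is a regular homotopy and $e_{F^\xi}<\rho_H^2+\varepsilon$.

*Step 2: a global path.* By Vitali's theorem, there are finitely many disjoint closed coordinate discs in the interior of $\Omega$, with centres $x_k$ and contained in $O_{x_k}$, whose union $\Delta$ satisfies $|\Omega\setminus\Delta|<\varepsilon$. Lemma 4.3(b) gives a regular homotopy $F$ from $f_0$ to $f_1$ which agrees with $F^{x_k}$ on the $k$th disc. Thus $e_F<\rho_H^2+\varepsilon$ on $\Delta$. On $U=\Omega\setminus\Delta$ we know only that $e_F\le\Lambda$ for some finite $\Lambda>0$.

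*Step 3: erosion.* The set $U$ is open and connected and contains $\partial\Omega$. Proposition 3.2 provides an erosion supported in $U$ with
$$|\psi_1(U)|<\varepsilon/\Lambda,\qquad\operatorname{cost}(\psi)\le C_0\sqrt\varepsilon .$$
By (2.2), the path $F_t\circ\psi_1$ from $f_0\circ\psi_1$ to $f_1\circ\psi_1$ has energy
$$\int_\Delta e_F\,dx+\int_{\psi_1(U)}e_F\,dx\le\|\rho_H\|_{L^2}^2+\varepsilon|\Omega|+\varepsilon .$$
Its length is at most the square root of its energy. Applying (3.1) at both ends, we obtain
$$\operatorname{dist}_{\mathcal P}(f_0,f_1)\le(C_{f_0}+C_{f_1})\,C_0\sqrt\varepsilon+\big(\|\rho_H\|_{L^2}^2+\varepsilon|\Omega|+\varepsilon\big)^{1/2}.$$
Let $\varepsilon\to0$. ∎

## 5 The distance on shape space

Let $\mathrm{Diff}_c(\Omega)$ be the group of diffeomorphisms joined to the identity by an isotopy with compact support in the interior of $\Omega$.

**Theorem 5.1.** *For every first-order metric and all regularly homotopic $f_0,f_1\in\mathcal P$,*
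$$\operatorname{dist}_{\mathcal S}([f_0],[f_1])=\inf_{\varphi\in\mathrm{Diff}_c(\Omega)}\operatorname{dist}_{\mathcal P}(f_0,f_1\circ\varphi)=W(\mu_{f_0},\mu_{f_1}).$$
*In particular, for the elastic metrics (2.3) with $\lambda,c>0$,*
$$\operatorname{dist}_{\mathcal S}([f_0],[f_1])=\sqrt b\;\mathrm{WFR}(\mu_{f_0},\mu_{f_1}).$$

**Remark 5.2.** By (2.4), the shape distance of an elastic metric never depends on the shear weight $a$ or the rotation weight $\omega$. If $\lambda=0$ and $c>0$, the cost does not involve positions either. Then $W$ is $\sqrt b$ times the WFR distance between the area measures $(n_{f_i})_*\mathrm{vol}_{f_i}$ over $(S^2,\sqrt{c/b}\,d_{S^2})$. Indeed, plans over $X$ project to plans over $S^2$, and plans over $S^2$ lift by disintegrating $\mu_{f_i}$ with respect to the normal.

The proof of the theorem uses the following fact and a discrete form of (2.5).

**(F3)** (Disc theorem [13, Chapter 8, §3].) Two orientation-preserving embeddings of a finite disjoint union of closed discs into the interior of $\Omega$ differ by an element of $\mathrm{Diff}_c(\Omega)$.

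**Lemma 5.3.** *Let $f_0,f_1\in\mathcal P$ and $0<\varepsilon<1$. There are finitely many non-empty open sets $P_k,P_k'\subset\Omega\setminus\partial\Omega$, each contained in a coordinate chart, matrices $L_k\in\mathrm{GL}_2^+(\mathbb R)$ and numbers $w_k>0$ such that:*

1. *The $P_k$ are disjoint and cover $\Omega$ up to a null set, and the same holds for the $P_k'$.*
2. *$1-\varepsilon\le\det L_k\cdot|P_k|/|P_k'|\le1+\varepsilon$.*
3. *There are paths $\sigma_{x,x'}$ from $jf_0(x)$ to $(f_1(x'),Df_1(x')L_k)$, depending continuously on $(x,x')\in P_k\times P_k'$, with $\ell(\sigma_{x,x'})^2\le w_k\,r_{f_0}(x)^2$.*
4. *$\sum_kw_k\,\mathrm{vol}_{f_0}(P_k)\le W(\mu_{f_0},\mu_{f_1})^2+\varepsilon$.*

The proof of the lemma is given in Appendix A.

*Proof of Theorem 5.1.* Abbreviate $W=W(\mu_{f_0},\mu_{f_1})$. Since $\mu_{f_1\circ\varphi}=\mu_{f_1}$, inequality (2.6) gives $\operatorname{dist}_{\mathcal S}\ge W$. It remains to find $\varphi\in\mathrm{Diff}_c(\Omega)$ for which $\operatorname{dist}_{\mathcal P}(f_0,f_1\circ\varphi)$ is close to $W$. Fix $\varepsilon\in(0,1)$ and apply Lemma 5.3.

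*Step 1: the reparametrization.* Fix $k$. Let $N_s$ be the number of closed squares of the grid $s\mathbb Z^2$ contained in $P_k$. Let $N_s'$ be the number of closed parallelograms of the grid $sL_k\mathbb Z^2$ contained in $P_k'$. As both sets are open and bounded,
$$s^2N_s\to|P_k|,\qquad s^2\det L_k\cdot N_s'\to|P_k'|\qquad(s\to0).$$
Match $\min\{N_s,N_s'\}$ squares with distinct parallelograms by affine maps with linear part $L_k$. In the interior of each matched square, choose a smoothly embedded closed disc filling the fraction $1-\varepsilon$ of its area. By property 2, for small $s$ these discs fill at least the fraction $1-3\varepsilon$ of $P_k$, and their images fill at least that fraction of $P_k'$.

Do this for every $k$, and let $\Delta$ be the union of all the discs. By (F3), some $\varphi\in\mathrm{Diff}_c(\Omega)$ agrees with the chosen affine maps on $\Delta$. The set $U=\Omega\setminus\Delta$ satisfies
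$$|U|\le3\varepsilon|\Omega|,\qquad|\varphi(U)|\le3\varepsilon|\Omega|.\tag{5.1}$$
For $x\in\Delta$, the path $\sigma_{x,\varphi(x)}$ joins $jf_0(x)$ to $j(f_1\circ\varphi)(x)$.

*Step 2: the homotopy classes.* Since $\varphi$ is isotopic to the identity, there is a regular homotopy $H$ from $f_0$ to $f_1\circ\varphi$. On each disc of $\Delta$, the paths $t\mapsto jH_t(x)$ and $\sigma_{x,\varphi(x)}$ are homotopic either for all $x$ or for none.

Suppose the second case occurs on some disc. Choose coordinates in which this disc is round, and an isotopy $\tau_t$ which rotates it through the angle $2\pi t$. The isotopy can be supported in a slightly larger interior disc that misses the other discs. Replace $\varphi$ by $\varphi\circ\tau_1$, and prolong $H$ by the path $f_1\circ\varphi\circ\tau_t$.

This changes neither $\varphi|_\Delta$ nor the set $\varphi(U)$. At the centre of the rotation it appends a non-contractible loop in $J$. It therefore switches the homotopy class on this disc and on no other. After finitely many such changes, the classes agree on all of $\Delta$.

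*Step 3: the estimate.* Properties 3 and 4 now give
$$\int_\Delta\rho_H^2\,dx\le W^2+\varepsilon .$$
On $U$, apply Lemma 2.1 with $K=f_0(\Omega)\cup f_1(\Omega)$. Together with (5.1), it yields
$$\int_U\rho_H^2\,dx\le2C_K^2\big(\mathrm{vol}_{f_0}(U)+\mathrm{vol}_{f_1}(\varphi(U))\big)\le C\varepsilon,$$
where $C$ is independent of $\varepsilon$ and $\varphi$. By Theorem 4.1,
$$\operatorname{dist}_{\mathcal P}(f_0,f_1\circ\varphi)^2\le W^2+(C+1)\varepsilon.$$
Let $\varepsilon\to0$. ∎

## 6 Consequences

### 6.1 Metric completions

When completing a pseudometric space, we first identify points at distance zero.

**Corollary 6.1.** *Let $\mathcal C\subseteq\mathcal P$ be a regular homotopy class.*

(a) *For the pullback metric of $\mathcal T\in\{\mathcal N,Q\}$, the transform extends to an isometry from the completion of $\mathcal C$ onto $L^2(\Omega,\mathbb R^3)$.*

(b) *For an elastic metric with $\lambda,c>0$, the map $[f]\mapsto\mu_f$ extends to an isometry from the completion of the image of $\mathcal C$ in $\mathcal S$ onto $(\mathcal M(X),\sqrt b\,\mathrm{WFR})$.*

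*Proof.* Both targets are complete. By Corollary 4.2 and Theorem 5.1, only density remains to be shown.

Prescribe affine immersions on finitely many disjoint interior coordinate discs, with union $\Delta$. Extend them to some $f\in\mathcal C$ by Lemma 4.3(a), and erode $U=\Omega\setminus\Delta$ by Proposition 3.2. Then $f\circ\psi_1\in\mathcal C$ has the prescribed values on $\Delta$. Moreover,
$$\mathrm{vol}_{f\circ\psi_1}(U)=\mathrm{vol}_f(\psi_1(U))\qquad\text{and}\qquad\int_U|\mathcal T(f\circ\psi_1)|^2dx=\int_{\psi_1(U)}|\mathcal T(f)|^2dx$$
are as small as we please.

For (a), let $q\colon\Omega\to\mathbb R^3$ be continuous. Take small discs, with centres $x_k$, which cover all but a small part of $\Omega$. On them prescribe $p_k+A_k(x-x_k)$. For $\mathcal N$, choose $r(A_k)n(A_k)$ close to $q(x_k)$. For $Q$, choose $p_k=q(x_k)$ and let $A_k$ have orthonormal columns. The resulting transform is close to $q$ in $L^2$.

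For (b), finite sums of point masses are weakly dense in $\mathcal M(X)$. Split each mass into many small equal masses at the same point. Represent a mass $m$ at $(p,n)$ by a flat round disc with area $m$, centre $p$ and normal $n$. As the splitting is refined and the area of the remainder tends to zero, the varifolds converge weakly to the given sum. ∎

### 6.2 Shortest paths

**Corollary 6.2.** *Consider an elastic metric with $a>0$. If a regular homotopy $H$ has length $\operatorname{dist}_{\mathcal S}([H_0],[H_1])$, then all $H_t$ induce the same conformal structure on $\Omega$. Hence no shortest path joins two conformally inequivalent shapes, however close they are.*

*Proof.* Setting $a=0$ does not change the distance, so it cannot decrease the length of $H$. Thus $B_{\rm sh}=0$ along $H$. The induced metric $g=A^TA$ then satisfies $\dot g=A^T(B+B^T)A=(\operatorname{tr}B)\,g$. ∎

### 6.3 Residual networks

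Let $\Omega=[0,1]^2$. The networks of [8] have the form $(\mathrm{id}+u_L)\circ\dots\circ(\mathrm{id}+u_1)$. The first component of each $u_i$ is a linear combination of
$$\sin(\pi kx_1),\qquad\sin(\pi kx_1)\cos(2\pi lx_2),\qquad\sin(\pi kx_1)\sin(2\pi lx_2),\qquad1\le k,l\le N.$$
The second component has the same form with $x_1$ and $x_2$ exchanged. The weights are confined to a neighbourhood of zero, independent of $L$, on which $\mathrm{Lip}(u_i)<1$. Each layer is then a diffeomorphism of the square [8, Section 3.2]. Denote this class of networks by $\mathcal R_{L,N}$.

For any first-order metric, define the loss
$$E(\varphi)=\int_\Omega\delta(y_{f_0},y_{f_1\circ\varphi})^2\,dx .$$
For $\mathcal N$ and $Q$, this is the loss used in [8]. For the elastic and Sobolev metrics, its integrand is the explicit expression (2.4).

**Corollary 6.3.** *For every first-order metric and all immersions $f_0,f_1$ of the square,*
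$$\inf_{L,N}\ \inf_{\varphi\in\mathcal R_{L,N}}E(\varphi)=\operatorname{dist}_{\mathcal S}([f_0],[f_1])^2 .$$

*Proof.* By (2.6), every $\varphi\in\mathrm{Diff}^+(\Omega)$ satisfies
$$W(\mu_{f_0},\mu_{f_1})^2\le E(\varphi)\le\operatorname{dist}_{\mathcal P}(f_0,f_1\circ\varphi)^2.$$
Moreover, $E$ is continuous in the $C^1$-topology. By Theorem 5.1, it suffices to approximate each $\varphi\in\mathrm{Diff}_c(\Omega)$ in $C^1$ by networks.

Such a $\varphi$ is the time-one map of a smooth field $v_t$ with compact support in the open square. The first component of $v_t$ extends smoothly to a function which is odd and $2$-periodic in $x_1$ and $1$-periodic in $x_2$. Its Fourier series consists of the functions above and converges in $C^2$, uniformly in $t$. The second component is treated in the same way. Hence the time-one maps of the truncated fields converge to $\varphi$ in $C^1$.

For fixed $N$, the Euler scheme with $L$ steps converges in $C^1$ as $L\to\infty$, as one sees by applying it also to the variational equation. Its steps are layers with weights of size $O(1/L)$, and so are admissible for large $L$. ∎

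## 7 Discussion

The boundary is used in Lemma 3.1, where the cuts begin. The definitions of $G$, $\operatorname{dist}_{\mathcal S}$ and $W$ do not depend on coordinates, so they also make sense for closed surfaces. There, Theorem 5.1 is false. The example below is of the kind used in [16] to show that the SRNF does not distinguish closed shapes.

**Proposition 7.1.** *For every elastic metric with $a,b,c,\omega>0$, there are isotopic embeddings of $S^2$ whose shape distance is strictly larger than $W$.*

*Proof.* Take a smooth convex surface containing a flat disc, and a small radial bump function $g\ge0$, $g\not\equiv0$, supported in the interior of that disc. Let $f_0$ and $f_1$ be obtained by replacing the disc with the graphs of $g$ and $-g$. Matching $x$ with $-x$ on the disc, and every other point with itself, preserves normals and area. For the dilated surfaces, this plan gives
$$W(\mu_{sf_0},\mu_{sf_1})\le C\sqrt\lambda\,s^2 .$$
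On the other hand, $\operatorname{dist}_{\mathcal S}([sf_0],[sf_1])\ge s\,d_0$, where $d_0$ is the distance between $[f_0]$ and $[f_1]$ for $\lambda=0$. It suffices to prove that $d_0>0$, and then to take $s$ small.

Wente's inequality [23] states that
$$\Big|\int_{S^2}u\,dv\wedge dw\Big|\le C\,\|du\|_{L^2}\|dv\|_{L^2}\|dw\|_{L^2}$$
for smooth functions $u,v,w$. By conformal invariance and uniformization, the same $C$ works for every Riemannian metric on $S^2$. Let $\mathcal A$ be the area and $\mathcal V=\int f^1\,df^2\wedge df^3$ the signed volume. Along a regular homotopy with velocity $h$, we obtain
$$|\dot{\mathcal V}|\le3C\mathcal A\,\|dh\|_{L^2},\qquad|\dot{\mathcal A}|\le\sqrt{2\mathcal A}\,\|dh\|_{L^2},$$
with norms taken in the induced metric. Since $a,b,c,\omega>0$, the metric $G$ dominates a multiple of $\|dh\|_{L^2}^2$. On paths of length at most one starting at $f_0$, the area is therefore bounded, and the change of $\mathcal V$ is at most a constant times the length. As $|\mathcal V(f_0)-\mathcal V(f_1)|=2\int g>0$, we conclude that $d_0>0$. ∎

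We have not determined the geodesic distance for closed surfaces. Proposition 7.1 does not cover the SRNF metric, for which $a=\omega=0$. The paths constructed in Section 4 may also have self-intersections, so the distance through embeddings is a separate question.

The results bear on numerical work in two ways. First, the convex problem (2.5) gives the global infimum of the network loss, so it can be used to assess a trained network. Corollary 6.3 makes no claim about the convergence of training. Second, on surfaces with boundary, any dependence of a computed shape distance on $a$ or $\omega$ must come from the discretization or from a non-global minimum. Obtaining such a dependence in the continuum requires a restriction on the paths or a metric outside the class treated here.

## 8 Conclusion

For immersed surfaces with boundary, the geodesic distance of a first-order metric reduces to a pointwise problem on jets, and the induced shape distance reduces to unbalanced optimal transport of varifolds. The SRNF and the Q-transform preserve geodesic distance on each regular homotopy class and have dense image in $L^2$. The infimum of the loss over the residual networks of [8] is therefore exactly a squared geodesic distance. With the integrand (2.4), the same holds for the elastic metrics and the Sobolev $H^1$-metric.

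## Appendix A. Proof of Lemma 5.3

Write $\mu_i=\mu_{f_i}$. Let $Z\subset X$ be the product of $S^2$ with a closed ball whose interior contains both surfaces. Choose a plan $\nu$ with
$$\int\delta^2d\nu<W(\mu_0,\mu_1)^2+\varepsilon/2.\tag{A.1}$$

*Step 1: we may assume that $\nu$ is concentrated on $(Z\times(0,1])^2$.* Discard the set $\{r_0=r_1=0\}$. Multiply $\nu$ by $r_0^2+r_1^2$ and divide both radii by $(r_0^2+r_1^2)^{1/2}$. By homogeneity, the result is a plan with the same cost and with radii at most one. Where $r_i>0$, we have $z_i\in Z$ almost everywhere. Where $r_i=0$, the value of $z_i$ is immaterial and can be moved into $Z$.

Next, let $s>0$ be small. On $\{r_1=0\}$, replace $y_1$ by $(z,s)$, with $z$ independently distributed according to $\mu_1/\mu_1(X)$. Elsewhere, multiply $r_1$ by
$$\big(1-s^2\,\nu\{r_1=0\}/\mu_1(X)\big)^{1/2}.$$
This is again a plan. Its cost tends to that of $\nu$ as $s\to0$, so (A.1) persists for small $s$. Treat $r_0$ in the same way.

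*Step 2: discretizing the plan.* Let $\eta>0$ be smaller than $\varepsilon/2$ divided by the total mass of $\nu$. Partition $Z$ into finitely many small Borel sets with $(\mu_0+\mu_1)$-null boundaries, and partition $(0,1]$ into short intervals. Do this so finely that $\delta^2$ oscillates by less than $\eta$ on the closure of every product cell $\Sigma=Z^0\times I^0\times Z^1\times I^1$. Discard the cells with $\nu(\Sigma)=0$. For the others, put
$$m_\Sigma^i=\int_\Sigma r_i^2\,d\nu>0,\qquad c_\Sigma=\int_\Sigma(\delta^2+\eta)\,d\nu .$$
Then $\sum_\Sigma c_\Sigma\le W(\mu_0,\mu_1)^2+\varepsilon$. The number $(m^i_\Sigma/\nu(\Sigma))^{1/2}$ lies in $\overline{I^i}$. By homogeneity,
$$\delta\Big(\big(z_0,\sqrt{m_\Sigma^0}\big),\big(z_1,\sqrt{m_\Sigma^1}\big)\Big)^2<c_\Sigma\qquad\text{for all }z_0\in\overline{Z^0},\ z_1\in\overline{Z^1}.\tag{A.2}$$

An open subset of $\Omega$ can be split, up to a null set, into finitely many open sets carrying prescribed positive fractions of its $\mathrm{vol}_{f_i}$-measure. To see this, cut it along level sets of the first coordinate.

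For each member $Z'$ of the partition of $Z$, the numbers $m^i_\Sigma$ with $Z^i=Z'$ add up to $\mu_i(Z')$. This is the $\mathrm{vol}_{f_i}$-measure of the open set $z_{f_i}^{-1}(\operatorname{int}Z')\setminus\partial\Omega$. Splitting these open sets gives, for each $i$, disjoint open sets $E_\Sigma^i$ which cover $\Omega$ up to a null set and satisfy
$$\mathrm{vol}_{f_i}(E^i_\Sigma)=m^i_\Sigma,\qquad z_{f_i}(E_\Sigma^i)\subseteq Z^i .$$

*Step 3: choosing the matrices.* Fix $\Sigma$ and omit it from the notation. Put $\kappa=m^1/m^0$ and $w=c_\Sigma/m^0$. For $(\xi,\xi')\in\overline{E^0}\times\overline{E^1}$, inequality (A.2) and homogeneity give
$$\delta\big(y_{f_0}(\xi),(z_{f_1}(\xi'),\sqrt\kappa\,r_{f_0}(\xi))\big)^2<w\,r_{f_0}(\xi)^2 .$$
Hence there is a path $\sigma$ with $\ell(\sigma)^2<w\,r_{f_0}(\xi)^2$ from $jf_0(\xi)$ to the fibre over the second point. Its endpoint has the form $(f_1(\xi'),Df_1(\xi')L)$, where $L\in\mathrm{GL}_2^+(\mathbb R)$ and
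$$\det L\cdot r_{f_1}(\xi')^2=\kappa\,r_{f_0}(\xi)^2 .$$
For $(x,x')$ near $(\xi,\xi')$, define
$$\sigma_{x,x'}(t)=\sigma(t)+(1-t)\big(jf_0(x)-\sigma(0)\big)+t\big((f_1(x'),Df_1(x')L)-\sigma(1)\big).$$
The set $J$ is open in a vector space. So $(\xi,\xi')$ has a neighbourhood on which these are paths in $J$ and
$$\ell(\sigma_{x,x'})^2<w\,r_{f_0}(x)^2,\qquad1-\varepsilon<\frac{\det L\cdot r_{f_1}(x')^2}{\kappa\,r_{f_0}(x)^2}<1+\varepsilon.\tag{A.3}$$
These neighbourhoods cover the compact set $\overline{E^0}\times\overline{E^1}$.

*Step 4: refining the sets.* Split $E^0$ and $E^1$, up to null sets, into finitely many small non-empty open sets $O_\alpha$ and $O'_\beta$, each contained in a chart. By the Lebesgue number lemma, we can arrange that every product $O_\alpha\times O'_\beta$ lies in one of the neighbourhoods from Step 3. Write
$$\mathrm{vol}_{f_0}(O_\alpha)=u_\alpha m^0,\qquad\mathrm{vol}_{f_1}(O'_\beta)=u'_\beta m^1 .$$
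Split $O_\alpha$ into open sets $P_{\alpha\beta}$ carrying the fractions $u'_\beta$ of its measure. Split $O'_\beta$ into open sets $P'_{\alpha\beta}$ carrying the fractions $u_\alpha$ of its measure. Then
$$\mathrm{vol}_{f_1}(P'_{\alpha\beta})=\kappa\,\mathrm{vol}_{f_0}(P_{\alpha\beta}).\tag{A.4}$$

Let $k$ run over all triples $(\Sigma,\alpha,\beta)$, and take $L_k$, $w_k$ and the paths from a neighbourhood containing $O_\alpha\times O'_\beta$. Properties 1 and 3 hold by construction. For property 2, clear the denominator in the second part of (A.3), integrate over $P_k\times P_k'$, and use (A.4). Finally,
$$\sum_kw_k\,\mathrm{vol}_{f_0}(P_k)=\sum_\Sigma c_\Sigma\le W(\mu_0,\mu_1)^2+\varepsilon,$$
which is property 4. ∎

## References

1. G. Alberti: A Lusin type theorem for gradients. J. Funct. Anal. 100 (1991).
2. M. Bauer, M. Bruveris, P. Harms, P. W. Michor: Geodesic distance for right invariant Sobolev metrics of fractional order on the diffeomorphism group. Ann. Global Anal. Geom. 44 (2013).
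3. M. Bauer, N. Charon, E. Klassen, S. Kurtek, T. Needham, T. Pierron: Elastic metrics on spaces of Euclidean curves: theory and algorithms. J. Nonlinear Sci. 34 (2024).
4. M. Bauer, P. Harms, P. W. Michor: Sobolev metrics on shape space of surfaces. J. Geom. Mech. 3 (2011).
5. M. Bauer, E. Hartman, E. Klassen: The square root normal field distance and unbalanced optimal transport. arXiv:2105.06510.
6. M. Bauer, C. Maor, B. Wirth: Completeness of reparametrization-invariant Sobolev metrics on the space of surfaces. arXiv:2512.01566.
7. N. Cavallucci, Z. Su: The metric completion of the space of vector-valued one-forms. Ann. Global Anal. Geom. 64 (2023).
8. E. Celledoni, H. Glöckner, J. Riseth, A. Schmeding: Deep neural networks on diffeomorphism groups for optimal shape reparameterization. arXiv:2207.11141.
9. N. Charon, A. Trouvé: The varifold representation of nonoriented shapes for diffeomorphic registration. SIAM J. Imaging Sci. 6 (2013).
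10. L. Chizat, G. Peyré, B. Schmitzer, F.-X. Vialard: Unbalanced optimal transport: dynamic and Kantorovich formulations. J. Funct. Anal. 274 (2018).
11. E. Hartman, M. Bauer, E. Klassen: Square root normal fields for Lipschitz surfaces and the Wasserstein Fisher Rao metric. arXiv:2301.00284.
12. M. W. Hirsch: Immersions of manifolds. Trans. Amer. Math. Soc. 93 (1959).
13. M. W. Hirsch: Differential Topology. Springer (1976).
14. I. H. Jermyn, S. Kurtek, E. Klassen, A. Srivastava: Elastic shape matching of parameterized surfaces using square root normal fields. ECCV (2012).
15. R. L. Jerrard, C. Maor: Vanishing geodesic distance for right-invariant Sobolev metrics on diffeomorphism groups. Ann. Global Anal. Geom. 55 (2019).
16. E. Klassen, P. W. Michor: Closed surfaces with different shapes that are indistinguishable by the SRNF. Arch. Math. (Brno) 56 (2020).
17. S. Kurtek, E. Klassen, Z. Ding, A. Srivastava: A novel Riemannian framework for shape analysis of 3D objects. CVPR (2010).
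18. M. Liero, A. Mielke, G. Savaré: Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. Invent. Math. 211 (2018).
19. P. W. Michor, D. Mumford: Vanishing geodesic distance on spaces of submanifolds and diffeomorphisms. Doc. Math. 10 (2005).
20. S. Smale: The classification of immersions of spheres in Euclidean spaces. Ann. of Math. 69 (1959).
21. A. Srivastava, E. Klassen, S. H. Joshi, I. H. Jermyn: Shape analysis of elastic curves in Euclidean spaces. IEEE Trans. Pattern Anal. Mach. Intell. 33 (2011).
22. Z. Su, M. Bauer, S. C. Preston, H. Laga, E. Klassen: Shape analysis of surfaces using general elastic metrics. arXiv:1910.02045.
23. H. C. Wente: An existence theorem for surfaces of constant mean curvature. J. Math. Anal. Appl. 26 (1969).
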